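\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}

\title{\LARGE\bf A Universal Second-Order Consensus Algorithm for Undirected Networks Exists Exactly on Lie Groups of Polynomial Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the connected Lie groups on which fully actuated mechanical agents admit a universal law for position and velocity consensus. The laws considered are smooth, static sums of pairwise terms. Each term depends on one relative configuration and two body velocities, and vanishes at consensus. A law is called universal if, on every fixed connected undirected graph of any size and with any positive weights, every steady consensus motion is transversally exponentially stable and almost every solution converges to such a motion. We prove that a universal law exists if and only if the group has polynomial volume growth. This covers all compact groups, all nilpotent groups, $\mathrm{SE}(2)$ and $\mathrm{SE}(3)$. In particular, the topological obstruction that defeats gradient laws on the circle and on $\mathrm{SO}(3)$ can be overcome without controller memory, randomness or a bound on the number of agents. The construction adds a thrust to the Laplacian flow, so that the common velocity records past disagreement and reshapes the coupling. Its gain schedules come from a compactness argument and are not in closed form, and the final velocity is not prescribed. We also classify the groups that carry a $G$-polar Morse function, and write out the controller for rigid bodies.
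\end{abstract}

\section{Introduction}
An agent should be able to run a consensus algorithm without knowing how many agents there are or how they are connected. For double integrators in Euclidean space, the second-order Laplacian flow has this property on all connected undirected graphs \cite{ren}. Oscillators, spacecraft and vehicles evolve on Lie groups, and it is natural to ask which groups carry an algorithm with the same property.

Coordinated motion on general Lie groups is studied in \cite{sbs}, and local synchronization of rigid bodies in \cite{nair}. Seshan et al.\ \cite{seshan} treat groups with a bi-invariant metric and a $G$-polar Morse function. They obtain local stability on connected graphs and almost global stability on trees. Krishna et al.\ \cite{krishna}, whose work is our starting point, drop the bi-invariant metric and give local results on trees. Their controller for position and velocity consensus uses the accelerations of the neighbors. They leave general connected graphs for future work, and they record the existence of $G$-polar Morse functions as open. Trees are also assumed in recent almost global designs on $\mathrm{SO}(3)$ such as \cite{lft}.

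Cycles cause a real difficulty. Gradient laws synchronize all connected graphs on spheres of dimension at least two \cite{mtg} and on simply connected real Stiefel manifolds \cite{mb}. On a closed manifold that is not simply connected, however, a long ring of agents can stay wrapped around a noncontractible loop \cite{markdahl}. Three remedies are known. The first reshapes the coupling according to a known bound on the number of agents, as was done on the circle \cite{circle,glpr,crmb} and on $\mathrm{SO}(3)$ \cite{tron}. The second lets the agents store and communicate auxiliary variables \cite{ss,ssl}. The third uses randomized gossip \cite{circle}. We know of no earlier smooth static law that depends on configurations only through their relative values and works for all network sizes, even on the circle.

We show that second-order agents need none of these remedies, provided their final common velocity is left free. The contributions are as follows.
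\begin{enumerate}
\item A universal law, in the sense of Section~\ref{sec:main}, exists on a connected Lie group if and only if the group has polynomial volume growth. One such law serves all fixed connected undirected weighted graphs. It uses no accelerations and no inertia tensor other than the agent's own.
\item On a compact connected group, the law can be taken to consist of a relative damper, a spring whose shape depends on the velocities, and a thrust along a body axis.
\item Exponential stability of all consensus motions cannot be extended to all directed graphs, and cannot be obtained without the velocities of the neighbors.
\item Among connected groups with a bi-invariant metric, only the groups $\mathrm{SU}(2)^a\times\mathbb{T}^b\times\R^c$ carry a $G$-polar Morse function as defined in \cite{seshan}. We use a different kind of error function, which exists on every compact connected group.
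\end{enumerate}

Several ingredients have precedents. The exponential reshaping and the cut argument in Lemma~\ref{lem:saddle} extend the arguments of \cite{circle,tron,glpr,crmb}. Searching through controllers with a parameter that grows while an error persists is the idea of universal adaptive stabilization \cite{martensson}. Here that parameter is a physical velocity, so it disturbs the motion it is meant to regulate. Speeds that react to local disagreement also appear in the swarm model of \cite{liwang}. Our use of the {\L}ojasiewicz inequality follows \cite{hj}.

Section~\ref{sec:main} states the problem and the results. Section~\ref{sec:att} specializes them to rigid bodies, and Section~\ref{sec:ring} illustrates the mechanism on a ring. The proofs are in the appendices.

\subsection{Notations}
Throughout, $G$ is a connected Lie group of dimension $d\ge1$, with identity $e$ and Lie algebra $\fg$. Translations of tangent vectors are written as products $gv$ and $vg$. The group exponential is $\exp$, and $\ee^{t}$ is the scalar one. We write $t_+=\max(t,0)$. A bar over a quantity indexed by the agents denotes its average. A matrix is Hurwitz if all its eigenvalues have negative real part. ``Almost every'' refers to Lebesgue measure in charts.

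\section{Consensus Algorithms on Lie Groups}\label{sec:main}
A \emph{network} is a symmetric $n\times n$ matrix $A=[a_{ij}]$ with $n\ge2$, $a_{ij}\ge0$ and $a_{ii}=0$, whose graph is connected. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. As in \cite{bl,krishna}, agent $i$ has configuration $g_i\in G$, body velocity $v_i\in\fg$ and inertia $\mathbb{I}_i$, and obeys
\begin{equation}
\dot g_i=g_iv_i,\qquad \dot v_i-\mathbb{I}_i^\sharp\big(\ad^*_{v_i}\mathbb{I}_i^\flat v_i\big)=\mathbb{I}_i^\sharp u_i .
\end{equation}
Put $h_{ij}=g_i^{-1}g_j$. A \emph{coupling law} is a smooth map $F:G\times\fg\times\fg\to\fg$ with $F(e,v,v)=0$ for all $v$. It defines the control input
\begin{equation}\label{eq:u}
u_i=-\ad^*_{v_i}\mathbb{I}_i^\flat v_i+\mathbb{I}_i^\flat\sum_{j}a_{ij}F(h_{ij},v_i,v_j)
\end{equation}
and the closed-loop dynamics
\begin{equation}\label{eq:cl}
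\dot h_{ij}=h_{ij}v_j-v_ih_{ij},\qquad \dot v_i=\sum_j a_{ij}F(h_{ij},v_i,v_j).
\end{equation}
This is an autonomous system for the relative state $x=(h_{12},\dots,h_{1n},v_1,\dots,v_n)\in\mathcal{X}_n=G^{n-1}\times\fg^n$. Every point of the consensus set
\[
\cE=\{x\in\mathcal{X}_n \mid h_{12}=\dots=h_{1n}=e,\ v_1=\dots=v_n\}
\]
is an equilibrium. It represents a steady motion $g_i(t)=g\exp(tv)$ of all the agents.

Let $K_1(v)$ and $K_2(v)$ be the derivatives of $F$ at $(e,v,v)$ in its first and third arguments. The derivative in the second argument is then $-K_2(v)$. With $g_i=g\exp(tv)\exp(y_i)$ and $v_i=v+\delta_i$, the linearized dynamics are
\[
\dot y_i=-\ad_vy_i+\delta_i,\qquad \dot\delta=-(L\otimes K_1)y-(L\otimes K_2)\delta .
\]
The average of the $y_i$ is not part of the relative state. Hence the linearization of \eqref{eq:cl} has $d$ zero eigenvalues along $\cE$, and its transversal eigenvalues are those of the matrices
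\begin{equation}\label{eq:M}
M(v,\lambda)=\begin{bmatrix}-\ad_v& I\\-\lambda K_1(v)&-\lambda K_2(v)\end{bmatrix},\qquad \lambda=\lambda_2,\dots,\lambda_n .
\end{equation}

\subsection*{Consensus objective}
A coupling law is \emph{universal} if the following hold for every network.
\begin{itemize}
\item[(U1)] All solutions of \eqref{eq:cl} exist for all $t\ge0$.
\item[(U2)] The matrices \eqref{eq:M} are Hurwitz for every $v\in\fg$.
\item[(U3)] For almost every initial state, the solution converges to a point of $\cE$.
\end{itemize}
By Lemma~\ref{lem:local} below, every point of $\cE$ is then Lyapunov stable, the set of initial states whose solutions converge to a point of $\cE$ is open, and the convergence is exponential. The transported velocity errors $v_i-\Ad_{h_{ij}}v_j$ used in \cite{krishna} then also tend to zero. For $G=\R^d$, the Laplacian flow $F(h,v,\tilde v)=h+\tilde v-v$ is universal.

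The group $G$ has \emph{polynomial growth} if, for a compact neighborhood $U$ of $e$, the Haar measure of $U^r$ is bounded by a polynomial in $r$. By the theorem of Guivarc'h and Jenkins \cite{guivarch,jenkins}, this holds if and only if
\begin{equation}\label{eq:R}
\text{all eigenvalues of $\ad_v$ lie on the imaginary axis, for every $v\in\fg$.}
\end{equation}

\begin{theorem}\label{th:main}
A connected Lie group admits a universal coupling law if and only if it has polynomial growth. If it does not have polynomial growth, there is $v\in\fg$ such that, for every coupling law, the consensus equilibrium with velocity $v$ is unstable on all sufficiently long paths with unit weights.
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

We next describe the law on a compact group, equipped with a bi-invariant metric. This metric is a design tool and is unrelated to the inertia tensors. Let $\nabla f(h)\in\fg$ be the gradient of $f$ translated to $e$ from the left, and let $\Delta$ be the Laplace--Beltrami operator. Call $f$ \emph{even} if it is invariant under inversion and under all conjugations. An even function satisfies
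\begin{equation}\label{eq:even}
\nabla f(h^{-1})=-\nabla f(h),\qquad \nabla f(RhR^{-1})=\Ad_R\nabla f(h).
\end{equation}
An \emph{admissible error function} is a real-analytic even function $D$ such that
\begin{itemize}
\item[(D1)] $D(e)=0$, $D>0$ elsewhere, and $\Hess D(e)$ is positive definite;
\item[(D2)] $\Delta D<0$ at every critical point other than $e$.
\end{itemize}
Fix a unit vector $\xi\in\fg$, and write $c=\langle v,\xi\rangle$ and $\tilde c=\langle\tilde v,\xi\rangle$. The proposed law is
\begin{equation}\label{eq:law}
F(h,v,\tilde v)=\underbrace{\tilde v-v}_{\text{damper}}
+\underbrace{\ee^{-\beta(\frac{c+\tilde c}{2})D(h)}\,\nabla D(h)}_{\text{spring}}
+\underbrace{\varepsilon(c)D(h)\,\xi}_{\text{thrust}} .
\end{equation}

\begin{theorem}\label{th:compact}
Every compact connected Lie group has an admissible error function. For every such function $D$ and every unit vector $\xi$, there are smooth functions $\beta:\R\to[1,\infty)$ and $\varepsilon:\R\to(0,1]$ for which \eqref{eq:law} is universal.
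\end{theorem}
\begin{proof}See Appendices A and C.\end{proof}

The dampers and springs cancel in the sum over all agents. So the average of $\langle v_i,\xi\rangle$ increases as long as the configurations disagree. The average is not measured by any agent, but the dampers keep each $\langle v_i,\xi\rangle$ within a bounded distance of it. It therefore serves as a shared tuning parameter for the springs.

The next theorem explains the choice of setting. Part (a) extends a known fact about linear double integrators \cite{tegling}. Part (c) is Markdahl's argument \cite{markdahl}, and it applies in particular to the first controller of \cite{krishna}.

\begin{theorem}\label{th:sharp}
(a) For every coupling law and every sufficiently long directed cycle with unit weights, the transversal linearization of \eqref{eq:cl} at rest is not Hurwitz.

(b) No coupling law that is independent of its third argument satisfies (U2).

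(c) Let $G$ be compact and not simply connected. Let $\Psi$ be smooth, with $\Psi(e)=0$ and $\Psi>0$ elsewhere. On every sufficiently long undirected cycle with unit weights, any controller that makes $\sum_{i<j}a_{ij}\Psi(h_{ij})+\frac12\sum_i\mathbb{I}_i(v_i,v_i)$ nonincreasing fails to reach consensus from a nonempty open set of initial states.
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

Admissible error functions need not be Morse functions, and this freedom matters. Following \cite[Def.~3]{seshan}, a \emph{$G$-polar Morse function} is a Morse function with the following properties. It attains its global minimum at $e$ and has no other local minimum. It is invariant under inversion. Its critical points form a discrete subgroup. The left and right translates of its gradient to $\fg$ coincide.

\begin{theorem}\label{th:polar}
A connected Lie group with a bi-invariant metric carries a $G$-polar Morse function if and only if it is isomorphic to $\mathrm{SU}(2)^a\times\mathbb{T}^b\times\R^c$ for some integers $a,b,c\ge0$.
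\end{theorem}
\begin{proof}See Appendix F.\end{proof}

In particular, $\mathrm{SO}(3)$ carries none. The function $\tr(I-R)$, listed as an example in \cite{seshan}, is critical at every half-turn and so is not a Morse function.

\section{Attitude Consensus of Multiple Bodies}\label{sec:att}
Let $\dot R_i=R_i\hat\omega_i$ and $J_i\dot\omega_i+\omega_i\times J_i\omega_i=u_i$, where $R_i\in\mathrm{SO}(3)$ and $\hat\omega y=\omega\times y$. The inertia matrices $J_i$ may differ. If $R$ has rotation angle $\phi$, put $D(R)=\frac12\tr(I-R)=1-\cos\phi$. Then $\nabla D(R)=\operatorname{skew}(R)^\vee$ and $\Delta D=1+2\cos\phi$. The critical points other than $I$ have $\phi=\pi$, where $\Delta D=-1$. Hence $D$ is admissible.

Write $D_{ij}=D(R_i^\top R_j)$ and $c_i=e_3^\top\omega_i$. By Theorem~\ref{th:compact}, there is one pair $(\beta,\varepsilon)$ for which
\begin{equation}\label{eq:so3}
u_i=\omega_i\times J_i\omega_i+J_i\sum_ja_{ij}\Big(\omega_j-\omega_i+\ee^{-\beta(\frac{c_i+c_j}{2})D_{ij}}\operatorname{skew}(R_i^\top R_j)^\vee+\varepsilon(c_i)D_{ij}e_3\Big)
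\end{equation}
synchronizes attitudes and angular velocities on every network, from almost every initial state.

On $\mathrm{SE}(3)$, let the positions obey $\dot p_i=R_i\nu_i$. Keep the attitude dynamics produced by \eqref{eq:so3}, and choose the forces so that
\[
\dot\nu_i=\sum_ja_{ij}\big(\nu_j-\nu_i+\chi(R_i^\top R_j)\,R_j^\top(p_j-p_i)\big),
\]
where $\chi$ is the cutoff of Appendix B. This law is universal by Proposition~\ref{prop:vector}.

\section{Case Study: A Ring of Oscillators}\label{sec:ring}
Take the circle with $D(\phi)=1-\cos\phi$, and a cycle of $n\ge5$ agents with unit weights. Let consecutive phases differ by $\phi=2\pi/n$, and let all velocities equal $c$. The stiffness of each spring is
\[
\ee^{-\beta D(\phi)}\big(\cos\phi-\beta\sin^2\phi\big).
\]
With a constant $\beta$ and no thrust, the stiffness is positive for large $n$, and this twisted state is stable.

Under \eqref{eq:law} the twist persists, but $\dot c=2\varepsilon(c)(1-\cos\phi)>0$. The ring therefore accelerates, and the stiffness is negative whenever $\beta(c)>\cos\phi/\sin^2\phi$. The exact twist accelerates forever and belongs to the exceptional set in (U3). Theorem~\ref{th:compact} shows that almost every perturbation of it unwinds and settles at a finite speed. The example also shows that the final speed is not bounded on bounded sets of initial states.

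\section*{Conclusions}
A smooth, static, pairwise law that stabilizes every steady consensus motion and converges almost globally on every connected undirected network exists exactly on the connected Lie groups of polynomial growth. Neither a bi-invariant metric nor simple connectivity is needed. The result is an existence theorem. The form of the law is explicit, but the schedules $\beta$ and $\varepsilon$ are not, and no rate uniform over networks is claimed. Explicit schedules, and bounds on the typical final speed, remain open. The negative half of Theorem~\ref{th:main} uses stability at every velocity. It does not exclude laws on other groups that select a smaller set of final velocities.

\section*{Appendices}
Below, $C$ and $\kappa$ denote positive constants that may change from line to line. A solution is called \emph{successful} if it converges to a point of $\cE$.

\subsection*{A. Local stability and error functions}
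\begin{lemma}\label{lem:local}
Let $F$ satisfy (U2), and let $X_A$ be the vector field \eqref{eq:cl}. Fix a network $A^*$, a point $x^*\in\cE$, a compact neighborhood $\mathcal N$ of $x^*$ and $Q\ge0$. There is an open neighborhood $\mathcal N'$ of $x^*$ with the following property for all networks $A$ in some neighborhood of $A^*$. If $r$ is any $C^1$ vector field with $|r(x)|\le Q\dist(x,\cE)^2$ on $\mathcal N$, then every solution of $\dot x=X_A(x)+r(x)$ starting in $\mathcal N'$ stays in $\mathcal N$ and converges exponentially to a point of $\cE$.
\end{lemma}
\begin{proof}
Take coordinates $(p,y)$ centered at $x^*$ in which $\cE=\{y=0\}$. Every $X_A$ vanishes on $\cE$. Hence $|\dot p|\le C|y|$ and $\dot y=M_0y+o(1)|y|$, where $M_0$ is Hurwitz and $o(1)\to0$ as $(x,A)\to(x^*,A^*)$, uniformly in $r$. A quadratic Lyapunov function for $M_0$ gives $|y(t)|\le C\ee^{-\kappa t}|y(0)|$ while $x$ remains in a fixed small ball inside $\mathcal N$. During that time $|p(t)-p(0)|\le C|y(0)|$. So a solution that starts close enough to $x^*$ never leaves the ball, and it converges exponentially.
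\end{proof}

In the next two lemmas, $H$ is a compact connected Lie group of dimension $\ell\ge1$ with a bi-invariant metric, and $\rho=\dist(e,\cdot)$.

\begin{lemma}\label{lem:D}
$H$ has an admissible error function.
\end{lemma}
\begin{proof}
Let $u$ be even, smooth on $H\setminus\{e\}$, and equal to $-\rho^{-\ell}$ near $e$. Since $\Delta\rho=(\ell-1)/\rho+O(\rho)$, we have $\Delta u=-2\ell\rho^{-\ell-2}(1+o(1))$ at $e$. Thus $-\Delta u-1$ is bounded below, is positive near $e$, and has infinite integral. Cutting it off radially in a small enough ball gives a smooth even function $f\le-\Delta u-1$ with positive mean $f_0$.

Let $\varphi$ be the solution of $\Delta\varphi=f-f_0$ with mean zero. It is even by uniqueness. Then $\psi=u+\varphi$ satisfies $\Delta\psi\le-1$ on $H\setminus\{e\}$. Also $\partial_\rho\psi>0$ for $0<\rho\le r$, if $r$ is small.

Choose a smooth nonincreasing cutoff $\vartheta(\rho)$, equal to $1$ near $0$ and supported in $\rho<r$. Put
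\[
D_0=\vartheta\,(\rho^2-C)+(1-\vartheta)\psi ,
\]
with $C$ so large that $\rho^2-C<\psi$ on the support of $\vartheta'$. Then $\partial_\rho D_0>0$ for $0<\rho\le r$. So $D_0$ is smooth and even, has positive definite Hessian at $e$, and satisfies (D2).

Every even function is critical at $e$, so the last two properties persist under even perturbations that are small in $C^2$. The partial sums of the expansion of $D_0$ in eigenspaces of $\Delta$ are even and analytic, and converge in $C^2$. Let $D$ be a late partial sum minus its value at $e$. A global minimizer of $D$ is a critical point with $\Delta D\ge0$, so it equals $e$. This proves (D1).
\end{proof}

For an admissible $D$, a number $\beta\ge1$ and a network $A$, define
\begin{equation}\label{eq:V}
\Psi=\frac{1-\ee^{-\beta D}}{\beta},\qquad V(q)=\sum_{i<j}a_{ij}\Psi(q_i^{-1}q_j),\qquad q\in H^n .
\end{equation}
Then $\nabla\Psi=\ee^{-\beta D}\nabla D$. By \eqref{eq:even}, $\nabla_iV=-\sum_ja_{ij}\nabla\Psi(q_i^{-1}q_j)$ and $\sum_i\nabla_iV=0$.

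\begin{lemma}\label{lem:saddle}
For each $N$ there is $\beta_N\ge1$ with the following property. If $\beta=\beta_N$ and $A$ is any network with $n\le N$, then $\Hess V$ has a negative eigenvalue at every critical point with $V>0$.
\end{lemma}
\begin{proof}
The function $f(y,y')=D(\exp(-y)\exp(y'))$ and its differential vanish on the diagonal. By Taylor's formula, $f=\langle B(y,y')(y'-y),y'-y\rangle$ with $B$ smooth and $2B(0,0)=\Hess D(e)$. So there is $r_0>0$, below the injectivity radius, such that
\[
\frac{d}{dt}\Big|_{t=1}f(ty,ty')>0\qquad\text{for }|y|,|y'|\le r_0,\ y\ne y'.
\]
Suppose $V(q)>0$ and $q_i=q_1\exp(y_i)$ with all $|y_i|\le r_0$. Then $V$ has positive derivative along the curve $q_1\exp(ty_i)$ at $t=1$, whatever $\beta$ is. So $q$ is not critical.

By (D2), $|\nabla D|$ is bounded away from zero on the compact set $\{\rho\ge r_0/N,\ \Delta D\ge0\}$. We can therefore choose $\beta=\beta_N$ so that
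\[
\Delta\Psi=\ee^{-\beta D}\big(\Delta D-\beta|\nabla D|^2\big)<0\qquad\text{on }\{\rho\ge r_0/N\}.
\]
Let $q$ be critical with $V(q)>0$. Let $\mathcal C$ consist of agent $1$ and the agents joined to it by a path whose edges satisfy $\dist(q_i,q_j)<r_0/N$. By the first paragraph, $\mathcal C$ does not contain all agents. So some edge leaves $\mathcal C$, and every such edge has length at least $r_0/N$.

Let $E_1,\dots,E_\ell$ be an orthonormal basis of the Lie algebra. Replace $q_j$ by $\exp(tE_l)q_j$ for all $j\notin\mathcal C$. Only the edges leaving $\mathcal C$ change their contribution to $V$. The second derivatives of $V$ at $t=0$, summed over $l$, equal
$\sum_{i\in\mathcal C,\,j\notin\mathcal C}a_{ij}\Delta\Psi(q_i^{-1}q_j)<0$.
\end{proof}

\subsection*{B. Lifting a law from a quotient group}
Let $G$ satisfy \eqref{eq:R}. Let $H$ be a nontrivial closed connected normal subgroup with Lie algebra $\fh$, and suppose that $G/H$ has a universal law $F_0$. If $H=G$, take $F_0=0$.

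Choose a linear complement $\fm$ of $\fh$, and identify it as a vector space with the Lie algebra of $G/H$. Write $v=b+\nu$ with $b\in\fm$ and $\nu\in\fh$. For a small ball $\mathcal B\subset\fm$ about $0$, the map $(X,k)\mapsto\exp(X)k$ is a diffeomorphism from $\mathcal B\times H$ onto the preimage of a neighborhood of the identity of $G/H$. Denote its inverse by $h\mapsto(X(h),k(h))$. Let $\chi(h)\in[0,1]$ be a smooth function of $X(h)$ that is unchanged by $X\mapsto-X$, equals $1$ near $X=0$, and has compact support in $\mathcal B$. Extend it by zero to $G$. If $H=G$, then $\chi=1$ and $k(h)=h$.

Given $\Phi:H\times\fh\times\fh\to\fh$ with $\Phi(e,\cdot,\cdot)=0$, set
\begin{equation}\label{eq:lift}
F(h,v,\tilde v)=F_0(hH,b,\tilde b)+\tilde\nu-\nu+\chi(h)\,\Phi(k(h),\nu,\tilde\nu).
\end{equation}
The projection $z$ of the relative state to $G/H$, called the \emph{base}, obeys the closed loop of $F_0$. With $k_{ij}=k(h_{ij})$, the remaining velocities obey
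\begin{equation}\label{eq:nu}
\dot\nu_i=-(L\nu)_i+\sum_ja_{ij}\chi(h_{ij})\Phi(k_{ij},\nu_i,\nu_j).
\end{equation}
The base exists for all $t\ge0$. The projection is a submersion, so by (U3) for $F_0$ and Lemma~\ref{lem:local}, almost every initial state satisfies
\begin{equation}\label{eq:base}
\dist(z(t),z^*)\le C\ee^{-\mu t}
\end{equation}
for some consensus point $z^*$ of the base and some $\mu>0$.

We shall only use maps $\Phi$ whose derivative in $k$ at $e$ is a constant matrix $P$ that has positive eigenvalues and commutes with every $\ad_v|_\fh$. \emph{Then \eqref{eq:lift} satisfies (U2).} Indeed, $M(v,\lambda)$ preserves $\fh\oplus\fh$, and it induces on the quotient the corresponding Hurwitz matrix of $F_0$. Its restriction to $\fh\oplus\fh$ is
\begin{equation}\label{eq:block}
\begin{bmatrix}-\ad_v|_\fh&I\\-\lambda P&-\lambda I\end{bmatrix}.
\end{equation}
Triangularize $P$ and $\ad_v|_\fh$ simultaneously over $\mathbb C$. An eigenvalue $s$ of \eqref{eq:block} with $\operatorname{Re}s\ge0$ would satisfy $s+\mathrm{i}\omega+\lambda p/(s+\lambda)=0$ for some $\omega\in\R$ and $p>0$. This is impossible, since the left side has positive real part.

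\begin{proposition}\label{prop:vector}
If $H$ is a vector group, then \eqref{eq:lift} with $\Phi=\log k$ is universal.
\end{proposition}
\begin{proof}
Here $P=I$, so (U2) holds. Let $\gamma_i(t)\in G$ be smooth lifts of the trajectories in $G/H$. Put $\gamma_{ij}=\gamma_i^{-1}\gamma_j$ and $p_i=\gamma_i^{-1}\dot\gamma_i$, and write $g_i=\gamma_i\exp(y_i)$ with $y_i\in\fh$. Since $\fh$ is an abelian ideal,
\begin{equation}\label{eq:aff}
\dot y_i=\nu_i-[p_i,y_i]+(b_i-p_i),\qquad h_{ij}=\gamma_{ij}\exp\big(y_j-\Ad_{\gamma_{ij}^{-1}}y_i\big).
\end{equation}
So $\chi(h_{ij})$ depends only on the base, and $\log k_{ij}$ is affine in $y$. Thus \eqref{eq:nu} and \eqref{eq:aff} form an affine system for $(y,\nu)$ whose coefficients are continuous on $[0,\infty)$. This proves (U1).

Now assume \eqref{eq:base}, and let $b^*$ be the limit of the $b_i$. For large $t$, choose the lifts so that $\dot\gamma_1=\gamma_1b_1$ and $\gamma_i=\gamma_1\exp(X(h_{1i}))$. Then $\gamma_{ij}\to e$ and $p_i\to b^*$, with errors $O(\ee^{-\mu t})$. Hence
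\[
\dot y_i=\nu_i-[b^*,y_i],\qquad \dot\nu=-L(y+\nu),
\]
up to errors $O(\ee^{-\mu t})(1+|y|)$.

The displayed linear system is Hurwitz on the subspace of zero averages, by \eqref{eq:block}. On the averages its spectrum is imaginary, by \eqref{eq:R}. Gronwall's inequality therefore gives $|y|+|\nu|=O(\ee^{\mu t/2})$, so the errors are $O(\ee^{-\mu t/2})$. It follows that $y_i-y_j\to0$, that $\nu_i-\nu_j\to0$, and that $\bar\nu$ converges. Since also $(\Ad_{\gamma_{ij}^{-1}}-I)y_i\to0$, equation \eqref{eq:aff} gives $h_{ij}\to e$. This proves (U3).
\end{proof}

\subsection*{C. Proof of Theorem \ref{th:compact}}
We keep the setting of Appendix B and assume that $H$ is compact, with either $H=G$ or $H$ central in $G$. The central case is needed for Theorem~\ref{th:main}. Fix an admissible $D$ on $H$ and a unit vector $\xi\in\fh$.

A \emph{schedule} is a pair consisting of a smooth function $\beta:\R\to[1,\infty)$ and a $C^1$ function $\varepsilon:\R\to[0,1]$. With $c=\langle\nu,\xi\rangle$ and $\tilde c=\langle\tilde\nu,\xi\rangle$, it defines
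\begin{equation}\label{eq:Phi}
\Phi(k,\nu,\tilde\nu)=\ee^{-\beta(\frac{c+\tilde c}{2})D(k)}\nabla D(k)+\varepsilon(c)D(k)\xi .
\end{equation}

\begin{proposition}\label{prop:compact}
There is a schedule, with $\varepsilon$ smooth and positive, for which the law \eqref{eq:lift}, \eqref{eq:Phi} is universal.
\end{proposition}

Theorem~\ref{th:compact} consists of Lemma~\ref{lem:D} and the case $H=G$ of this proposition. We begin with four facts that hold for every schedule.

First, $\Phi$ is bounded. By \eqref{eq:nu}, the differences $\nu_i-\bar\nu$ are bounded along each solution, and $\bar\nu$ grows at most linearly. This gives (U1).

Second, $P=\Hess D(e)$ commutes with $\ad_v|_\fh$. For $H=G$ this follows from \eqref{eq:even}, and for central $H$ we have $\ad_v|_\fh=0$. This gives (U2).

Third, the thrust is $O(\dist(x,\cE)^2)$ locally, uniformly in $\varepsilon$. So Lemma~\ref{lem:local} applies to the law with schedule $(\beta,0)$, with the thrust as the perturbation $r$.

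Fourth, in both cases $k_{ji}=k_{ij}^{-1}$ and $\chi(h_{ji})=\chi(h_{ij})$. By \eqref{eq:even} the springs cancel in pairs, and
\begin{equation}\label{eq:clock}
\dot{\bar\nu}=\bar\theta\,\xi,\qquad \dot{\bar c}=\bar\theta,\qquad
\theta_i=\varepsilon(c_i)\sum_ja_{ij}\chi(h_{ij})D(k_{ij})\ge0 .
\end{equation}

The universal schedule will be a limit of schedules whose thrust is switched off at a finite level. A schedule has \emph{type $(N,s)$} if $\varepsilon$ is smooth and positive on $(-\infty,s)$ and, for some $\eta>0$,
\[
\beta(c)=\beta_N,\qquad \varepsilon(c)=\eta\,(s-c)_+^2\qquad\text{for all }c\ge s-1 .
\]

\begin{lemma}\label{lem:finite}
For a schedule of type $(N,s)$ and any network with $n\le N$, almost every solution is successful.
\end{lemma}
\begin{proof}
Call a solution \emph{bad} if it satisfies \eqref{eq:base} and is not successful. We must show that the bad initial states form a null set. If $H=G$, the variable $z$ is absent and we take $\mu=1$.

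\emph{Step 1: a bad solution satisfies $\liminf c_i\ge s$ for all $i$.}
By \eqref{eq:clock}, $\bar c$ is nondecreasing. It cannot increase once it exceeds $s+\sup_{t,i}|\nu_i-\bar\nu|$. So $\bar c$ converges, $\bar\theta$ is integrable, and the trajectory is precompact. Its $\omega$-limit set $\Omega$ is compact and invariant. On $\Omega$ we have $h_{ij}\in H$ and $b_i=b_j$. Also $\bar c$ is constant on $\Omega$, so all $\theta_i$ vanish there.

Suppose $c_i<s$ at a point of $\Omega$. This inequality persists for a short time along the orbit of the point. During that time $\theta_i=0$ forces $h_{ij}=e$ for every neighbor $j$ of $i$. By \eqref{eq:cl}, $v_j=v_i$, and so $c_j<s$. By connectivity, the point lies in $\cE$. Lemma~\ref{lem:local} then makes the original solution successful, a contradiction. Hence $c_i\ge s$ on $\Omega$. By the same lemma, $\Omega\cap\cE=\emptyset$.

\emph{Step 2: a moving frame.}
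Adjoin variables $R,q_1\in H$, with arbitrary initial values, and define
\[
\dot R=R\bar\nu,\qquad w_i=\Ad_R(\nu_i-\bar\nu),\qquad m=\Ad_R\bar\nu,\qquad \zeta=\Ad_R\xi,\qquad \dot q_1=q_1w_1 .
\]
Where $z$ is close to consensus, put $q_i=q_1Rk_{1i}R^{-1}$. There $\sigma=(z,q,w,m)$ and $R$ are smooth coordinates on $\mathcal X_n\times H^2$, with $w$ constrained by $\sum_iw_i=0$. If in addition all $c_i>s-1$, the dynamics are
\begin{equation}\label{eq:frame}
\begin{aligned}
\dot q_i&=q_i(w_i+r_i),\\
\dot w_i&=[m,w_i]-(Lw)_i-\nabla_iV(q)+\tilde r_i+(\theta_i-\bar\theta)\zeta,\\
\dot m&=\bar\theta\zeta,\qquad \dot\zeta=[m,\zeta],\\
\theta_i&=\eta\,(s-c_i)_+^2D_i,\qquad c_i=\langle m+w_i,\zeta\rangle .
\end{aligned}
\end{equation}
Here $V$ is \eqref{eq:V} with $\beta=\beta_N$, and $D_i=\sum_ja_{ij}D(k_{ij})$. The quantities $D_i$, $r_i$ and $\tilde r_i$ are smooth functions of $(z,q)$, and $r_i=\tilde r_i=0$ when $z$ is a consensus point.

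To check this for $H=G$, note that $f=Rh_{1i}R^{-1}$ satisfies $\dot f=fw_i-w_1f$, and that $q_i^{-1}q_j=Rh_{ij}R^{-1}$. Then \eqref{eq:even} gives \eqref{eq:frame} with $r=\tilde r=0$.

For central $H$, all brackets in \eqref{eq:frame} vanish and $\Ad_R=I$. With $X_i=X(h_{1i})$ we have
\[
k_{ij}=k\big(\exp(-X_i)\exp(X_j)\big)\,q_i^{-1}q_j,\qquad k_{1i}^{-1}\dot k_{1i}=\nu_i-\nu_1+r_i,
\]
where $r_i=b_i-\Ad_{\exp(-X_i)}b_1-\exp(-X_i)\frac{d}{dt}\exp(X_i)$ depends only on $z$. The term $\tilde r_i$ is the change in the spring forces caused by the first factor of $k_{ij}$. That factor equals $e$ when $z$ is a consensus point.

By Step 1, a bad solution obeys \eqref{eq:frame} for large $t$. Along it all variables are bounded, and $r,\tilde r=O(\ee^{-\mu t})$.

\emph{Step 3: along a bad solution, $\sigma$ converges.}
The energy $E=V+\frac12|w|^2$ satisfies
\begin{equation}\label{eq:E}
\dot E\le-\lambda_2|w|^2+C(|w|+|\nabla V|)(\bar\theta+\ee^{-\mu t}).
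\end{equation}
The last term is integrable. So $E$ converges and $|w|^2$ is integrable. Since $\dot w$ is bounded, $w\to0$, and $V$ has a limit $V_\infty$. We have $V_\infty>0$ because $\Omega\cap\cE=\emptyset$. Hence $\sum_iD_i$ is eventually bounded away from zero.

Put $y=(s-\bar c)_+$. Then $y\to0$ by Step 1. From $|c_i-\bar c|\le|w|$ we get, for large $t$,
\begin{equation}\label{eq:theta}
\kappa y^2-C|w|^2\le\bar\theta\le C(y^2+|w|^2).
\end{equation}
Next, \eqref{eq:frame} gives
\[
\frac{d}{dt}\langle\nabla V,w\rangle\le-|\nabla V|^2+C(|w|+|\nabla V|)(|w|+\bar\theta+\ee^{-\mu t}).
\]
Combine this with \eqref{eq:E}, \eqref{eq:theta} and Young's inequality. For a small $\alpha>0$,
\[
\frac{d}{dt}\big(E+\alpha\langle\nabla V,w\rangle\big)\le-\kappa(|w|^2+|\nabla V|^2)+C(y^4+|w|^4+\ee^{-2\mu t}).
\]
The lower bound in \eqref{eq:theta} also gives $\frac{d}{dt}y^3=-3y^2\bar\theta\le-\kappa y^4+Cy^2|w|^2$. Define
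\[
W=E-V_\infty+\alpha\langle\nabla V,w\rangle+Q\,(y^3+\ee^{-2\mu t}),\qquad S=|w|+|\nabla V|+y^2+\ee^{-\mu t}.
\]
Choose the constant $Q$ large. Since $w\to0$ and $y\to0$, we obtain $\dot W\le-\kappa S^2<0$ for large $t$. As $W\to0$, it follows that $W>0$ for large $t$.

The function $V$ is analytic on a compact manifold. By the {\L}ojasiewicz inequality \cite{loj}, there is $p>1$ such that $|V-V_\infty|\le C|\nabla V|^p$ wherever $|V-V_\infty|$ is small. We may assume $p\le3/2$. Since $S$ is bounded, $W\le CS^p$. Therefore
\[
\frac{d}{dt}W^{1-1/p}\le-\kappa S ,
\]
and $S$ is integrable. So $q$ converges to a point $q^*$ with $\nabla V(q^*)=0$ and $V(q^*)>0$. Also $m$ converges, because $\bar\theta$ is integrable. Thus $\sigma\to\sigma^*=(z^*,q^*,0,m^*)$.

\emph{Step 4: the limit is linearly unstable.}
Delete the terms containing $\theta$ from \eqref{eq:frame}. Together with the base dynamics, this leaves a smooth vector field in $\sigma$ alone, which vanishes at $\sigma^*$. Let $\Lambda$ be its linearization there. The subspace on which the variations of $z$ and $m$ vanish is invariant under $\Lambda$. With $q_i=q_i^*\exp(\upsilon_i)$, the linear dynamics on this subspace are
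\[
\dot\upsilon=w,\qquad \dot w=(J-L)w-\mathcal H\upsilon,\qquad \sum_iw_i=0 .
\]
Here $J=I\otimes\ad_{m^*}$ is skew-symmetric and $\mathcal H=\Hess V(q^*)$.

We use a Chetaev function, as in the classical Kelvin--Tait theorem. Let $U=\frac12\langle\mathcal H\upsilon,\upsilon\rangle+\frac12|w|^2+\alpha\langle\mathcal H\upsilon,w\rangle$. Then
\[
\dot U=-\langle Lw,w\rangle+\alpha\big(\langle\mathcal Hw,w\rangle+\langle\mathcal H\upsilon,(J-L)w\rangle-|\mathcal H\upsilon|^2\big).
\]
For small $\alpha>0$ this is at most $-\kappa(|w|^2+|\mathcal H\upsilon|^2)$. Since $\mathcal H$ is symmetric, $|\langle\mathcal H\upsilon,\upsilon\rangle|\le C|\mathcal H\upsilon|^2$, even if $\mathcal H$ is singular. Hence $\dot U\le-\kappa|U|$. By Lemma~\ref{lem:saddle}, $U$ takes negative values, and from such a value $|U|$ grows exponentially. So $\Lambda$ has an eigenvalue with positive real part.

\emph{Step 5: the bad initial states form a null set.}
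The variable $\zeta$ need not converge, so we apply the cone argument behind the center-stable manifold theorem directly. Work in a chart centered at $\sigma^*$. Split the space into the spectral subspaces $T_+$ and $T_-$ of $\Lambda$ that belong to eigenvalues with positive and with nonpositive real part. Choose $\gamma>0$ and an inner product that makes them orthogonal and satisfies $\langle\Lambda f,f\rangle\ge3\gamma|f|^2$ on $T_+$ and $\langle\Lambda f,f\rangle\le\gamma|f|^2$ on $T_-$.

For small $\delta\in(0,1)$, let $Z_\delta$ be the closed set of initial values $(\sigma,R)$ whose solutions satisfy $|\sigma-\sigma^*|\le\delta$ and $\min_ic_i\ge s-\delta$ for all $t\ge0$. Take two such solutions, and let $f=\sigma-\sigma'$ and $\varphi=\zeta-\zeta'$ be their differences. Along both, $(s-c_i)_+\le\delta$. Using this and the skew-symmetry of $\ad_m$, we obtain from \eqref{eq:frame}
\[
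|\dot f-\Lambda f|\le C\delta\,(|f|+|\varphi|),\qquad \frac{d}{dt}|\varphi|\le C|f|,
\]
with $C$ independent of $\delta$.

Put $a_+=|f_+|$ and $a_-=|f_-|+\tau|\varphi|$. Choose first $\tau>0$ and then $\delta$ small. For almost every $t$,
\[
\dot a_+\ge3\gamma a_+-\tfrac\gamma2(a_++a_-),\qquad \dot a_-\le\gamma a_-+\tfrac\gamma2(a_++a_-).
\]
Hence $\frac{d}{dt}(a_+-a_-)\ge2\gamma(a_+-a_-)$. As $a_+$ is bounded, we must have $a_+\le a_-$ at $t=0$. So, for fixed $R$, each translate of $T_+$ contains at most one point of $Z_\delta$. Since $T_+\ne0$, the set $Z_\delta$ is null by Fubini's theorem.

Each possible limit $\sigma^*$ now has an open ball of radius $\delta(\sigma^*)$, and countably many of these balls cover all possible limits. By Steps 1 and 3, every bad solution lies in one of the corresponding null sets at some integer time. This holds for all initial values of $R$ and $q_1$. The time-$t$ maps are $C^1$ diffeomorphisms onto their images, so preimages of null sets are null. Thus the product of the bad set with $H^2$ is null, and so is the bad set.
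\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compact}]
Fix a smooth volume on each $\mathcal X_n$, and an increasing exhaustion of $\mathcal X_n$ by compact sets $\mathcal X_{n,N}$. Let $\mathcal A_N$ be the compact set of networks with $n\le N$ whose nonzero weights lie in $[1/N,N]$. We construct schedules $(\beta^{(N)},\varepsilon^{(N)})$ of type $(N,s_N)$ for $N\ge2$. The first is arbitrary, subject to $\varepsilon^{(2)}\le1/2$. Suppose the $N$th is given.

\emph{A large compact set of successes.}
By Lemma~\ref{lem:local} and continuous dependence, the successful pairs $(A,x)$ form an open set. By Lemma~\ref{lem:finite}, each $A\in\mathcal A_N$ has a compact set of successful states that omits from $\mathcal X_{n,N}$ a volume less than $1/N$. The same compact set works for a compact neighborhood of $A$ in $\mathcal A_N$. Finitely many such neighborhoods cover $\mathcal A_N$. We obtain a compact set $\mathcal K_N$ of successful pairs with
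\begin{equation}\label{eq:vol}
\operatorname{vol}\{x\in\mathcal X_{n,N}\mid (A,x)\notin\mathcal K_N\}<1/N\qquad\text{for all }A\in\mathcal A_N .
\end{equation}

\emph{These successes are robust.}
Take a pair in $\mathcal K_N$, with limit $x^*$. Lemma~\ref{lem:local} gives a neighborhood $\mathcal N'$ of $x^*$ that works for all schedules $(\beta^{(N)},\varepsilon)$ at once. The solution enters $\mathcal N'$ at some finite time. By Gronwall's inequality, so do the solutions of all nearby pairs, if $\sup|\varepsilon-\varepsilon^{(N)}|$ is small. All these solutions are successful and stay in one compact set. The values of $\beta$ above the largest $c_i$ on that set do not affect them. Covering $\mathcal K_N$ by finitely many such neighborhoods, we find $\delta_N\in(0,1]$ and $t_N\ge s_N$ such that every pair in $\mathcal K_N$ is successful for every schedule satisfying
\begin{equation}\label{eq:tol}
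\beta=\beta^{(N)}\text{ on }(-\infty,t_N],\qquad \sup|\varepsilon-\varepsilon^{(N)}|\le\delta_N .
\end{equation}

\emph{The next schedule.}
Put $s_{N+1}=t_N+2$. Let $\beta^{(N+1)}\ge1$ be smooth, equal to $\beta^{(N)}$ on $(-\infty,t_N]$ and equal to $\beta_{N+1}$ on $[t_N+1,\infty)$.

To define $\varepsilon^{(N+1)}$, first multiply $\varepsilon^{(N)}$ by a smooth cutoff that falls from $1$ to $0$ just below $s_N$. Then add a small positive multiple of a function that is smooth on $(-\infty,s_{N+1})$, vanishes on $(-\infty,s_N-1]$, is positive on $(s_N-1,s_{N+1})$, and equals $(s_{N+1}-c)_+^2$ for $c\ge s_{N+1}-1$. This gives a schedule of type $(N+1,s_{N+1})$, and we can arrange that
\[
\varepsilon^{(N+1)}=\varepsilon^{(N)}\text{ on }(-\infty,s_N-1],\qquad
\sup|\varepsilon^{(N+1)}-\varepsilon^{(N)}|\le2^{-N}\min(\delta_2,\dots,\delta_N).
\]
In particular, all the functions $\varepsilon^{(N)}$ are at most $1$.

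\emph{The limit.}
Since $s_N\to\infty$, both sequences are eventually constant on every bounded interval. Their limit $(\beta,\varepsilon)$ is smooth, has $0<\varepsilon\le1$, and satisfies \eqref{eq:tol} for every $N$. Any given network lies in $\mathcal A_N$ for all large $N$. By \eqref{eq:vol}, its unsuccessful states in any fixed $\mathcal X_{n,N_0}$ have volume at most $1/N$ for all large $N$. So they form a null set, which proves (U3).
\end{proof}

\subsection*{D. Proof of Theorem \ref{th:main}}
\begin{proof}
Assume \eqref{eq:R}, a property that passes to quotients. We argue by induction on the dimension, starting from the trivial group with the zero law.

If $\fg$ is semisimple, its Killing form is nondegenerate, and $\tr(\ad_v^2)\le0$ by \eqref{eq:R}. So the form is negative definite, and $G$ is compact by Weyl's theorem. Proposition~\ref{prop:compact} applies with $H=G$.

Otherwise $\fg$ has a nonzero abelian ideal. The closure of the corresponding connected subgroup is a closed connected abelian normal subgroup. It is isomorphic to $\mathbb T^a\times\R^b$ with $a+b>0$. If $a=0$, take it as $H$ and apply Proposition~\ref{prop:vector}. If $a>0$, take $H=\mathbb T^a$. This is its unique maximal compact subgroup, so $H$ is normal in $G$. It is central, because $G$ is connected and the automorphism group of a torus is discrete. Then Proposition~\ref{prop:compact} applies. In both cases $G/H$ has a universal law by induction.

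Conversely, suppose that \eqref{eq:R} fails at $v$. Replacing $v$ by $-v$ if necessary, we may assume that $-\ad_v$ has an eigenvalue with positive real part. So does the block triangular matrix $M(v,0)$, for every coupling law. By continuity, so does $M(v,\lambda)$ for all small $\lambda>0$. The path on $n$ vertices has $\lambda_2=2-2\cos(\pi/n)\to0$. Hence, for large $n$, (U2) fails and the equilibrium is unstable.
\end{proof}

\subsection*{E. Proof of Theorem \ref{th:sharp}}
\begin{proof}
(a) The Laplacian of a directed cycle is diagonalizable and has the eigenvalues $\lambda=1-\ee^{\pm2\pi\mathrm{i}/n}$. The eigenvalues $s$ of $M(0,\lambda)$ solve $\det(s^2I+\lambda sK_2+\lambda K_1)=0$. If $K_1$ is singular, then $s=0$ is a root. Otherwise put $s=|\lambda|^{1/2}\tilde s$. As $n\to\infty$, the equation tends to $\det(\tilde s^2I\mp\mathrm{i}K_1)=0$. Let $p\ne0$ be an eigenvalue of $K_1$. At least one of $\pm\mathrm{i}p$ is not a negative real number, so it has a square root with positive real part. Continuity of the roots proves the claim.

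(b) Here $K_2=0$. So $M(0,\lambda)$ has trace zero and is not Hurwitz.

(c) Fix a bi-invariant metric and $r>0$ below its injectivity radius. Let $\tau>0$ be the minimum of $\Psi$ on $\{\dist(e,\cdot)\ge r\}$. Place the agents at rest, at equal parameter steps along a smooth noncontractible loop. Since $\Psi(h)=O(\dist(e,h)^2)$, the energy is $O(1/n)$. For large $n$ it is below $\tau$, and the broken geodesic through the agents is noncontractible. Both properties hold on an open set of states. From any such state, neighbors remain closer than $r$ for all time. The broken geodesic then varies continuously and stays noncontractible. Near consensus it would be contractible.
\end{proof}

\subsection*{F. Proof of Theorem \ref{th:polar}}
\begin{proof}
On $\mathrm{SU}(2)^a\times\mathbb T^b\times\R^c$, the function $\sum_l(2-\tr U_l)+\sum_l(1-\cos\phi_l)+|y|^2$ has all the required properties. Its critical set is the subgroup $\{\pm1\}^{a+b}\times\{0\}$.

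Conversely, let $f$ be a $G$-polar Morse function. The condition on the gradient says that $df_g(Yg-gY)=0$ for all $g\in G$ and $Y\in\fg$. So $f$ is invariant under conjugation. Conjugacy classes are connected and critical points are isolated, so every critical point is central. If $g^2=e$, the map $h\mapsto gh^{-1}g^{-1}$ preserves $f$ and sends $g\exp(Y)$ to $g\exp(-Y)$. Hence $g$ is critical. Thus every involution of $G$ is central.

A connected group with a bi-invariant metric has the form $K\times\R^c$ with $K$ compact and connected \cite[Lemma 7.5]{milnor}. Let $\Gamma$ be the kernel of $\exp$ in the Lie algebra of a maximal torus of $K$. Normalize the roots so that $\Ad_{\exp Y}$ acts on the root space of $\alpha$ by $\ee^{2\pi\mathrm{i}\alpha(Y)}$. For $Y\in\Gamma$, the element $\exp(Y/2)$ is central, so $\alpha(Y)$ is even for every root $\alpha$.

The coroots lie in $\Gamma$, so all Cartan integers are even. Any two adjacent simple roots have a Cartan integer equal to $-1$. The simple roots $\alpha_1,\dots,\alpha_a$ are therefore mutually orthogonal, and the Lie algebra of $K$ is $\mathfrak{su}(2)^a\oplus\mathfrak z$, where $\mathfrak z$ is its center. For $Y\in\Gamma$, the vector $Y-\sum_l\frac12\alpha_l(Y)\alpha_l^\vee$ lies in $\Gamma\cap\mathfrak z$. Hence $\Gamma=\bigoplus_l\mathbb Z\alpha_l^\vee\oplus(\Gamma\cap\mathfrak z)$, which means that $K\cong\mathrm{SU}(2)^a\times\mathbb T^b$.
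\end{proof}

\begin{thebibliography}{99}
\bibitem{ren} W. Ren, ``On consensus algorithms for double-integrator dynamics,'' \emph{IEEE Trans. Autom. Control}, vol.~53, 2008.
\bibitem{sbs} A. Sarlette, S. Bonnabel and R. Sepulchre, ``Coordinated motion design on Lie groups,'' \emph{IEEE Trans. Autom. Control}, vol.~55, 2010.
\bibitem{nair} S. Nair and N. E. Leonard, ``Stable synchronization of rigid body networks,'' \emph{Netw. Heterog. Media}, vol.~2, 2007.
\bibitem{seshan} R. Seshan, R. N. Banavar and A. D. Mahindrakar, ``A unified framework for consensus and synchronization on Lie groups admitting a bi-invariant metric,'' arXiv:2209.00345, 2022.
\bibitem{krishna} A. B. Krishna, F. Khorrami and A. Tzes, ``A consensus algorithm for second-order systems evolving on Lie groups,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2025, arXiv:2508.17473.
\bibitem{lft} Y. Li, J.-e. Feng and A. Tayebi, ``A leader-follower approach for the attitude synchronization of multiple rigid body systems on $SO(3)$,'' arXiv:2601.19086, 2026.
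\bibitem{mtg} J. Markdahl, J. Thunberg and J. Gon\c{c}alves, ``Almost global consensus on the $n$-sphere,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.
\bibitem{mb} A. D. McRae and N. Boumal, ``Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs,'' \emph{SIAM J. Optim.}, vol.~34, 2024.
\bibitem{markdahl} J. Markdahl, ``Synchronization on Riemannian manifolds: Multiply connected implies multistable,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.
\bibitem{circle} A. Sarlette and R. Sepulchre, ``Synchronization on the circle,'' arXiv:0901.2408, 2009.
\bibitem{glpr} B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet, ``A mathematical perspective on transformers,'' \emph{Bull. Amer. Math. Soc.}, vol.~62, 2025.
\bibitem{crmb} C. Criscitiello, Q. Rebjock, A. D. McRae and N. Boumal, ``Synchronization on circles and spheres with nonlinear interactions,'' arXiv:2405.18273, 2024.
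\bibitem{tron} R. Tron, B. Afsari and R. Vidal, ``Intrinsic consensus on $SO(3)$ with almost-global convergence,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2012.
\bibitem{ss} A. Sarlette and R. Sepulchre, ``Consensus optimization on manifolds,'' \emph{SIAM J. Control Optim.}, vol.~48, 2009.
\bibitem{ssl} A. Sarlette, R. Sepulchre and N. E. Leonard, ``Autonomous rigid body attitude synchronization,'' \emph{Automatica}, vol.~45, 2009.
\bibitem{martensson} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol.~6, 1985.
\bibitem{liwang} W. Li and X. Wang, ``Adaptive velocity strategy for swarm aggregation,'' \emph{Phys. Rev. E}, vol.~75, 021917, 2007.
\bibitem{hj} A. Haraux and M. A. Jendoubi, ``Convergence of solutions of second-order gradient-like systems with analytic nonlinearities,'' \emph{J. Differential Equations}, vol.~144, 1998.
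\bibitem{bl} F. Bullo and A. D. Lewis, \emph{Geometric Control of Mechanical Systems}. Springer, 2004.
\bibitem{guivarch} Y. Guivarc'h, ``Croissance polynomiale et p\'eriodes des fonctions harmoniques,'' \emph{Bull. Soc. Math. France}, vol.~101, 1973.
\bibitem{jenkins} J. W. Jenkins, ``Growth of connected locally compact groups,'' \emph{J. Funct. Anal.}, vol.~12, 1973.
\bibitem{tegling} E. Tegling, B. Bamieh and H. Sandberg, ``Scale fragilities in localized consensus dynamics,'' \emph{Automatica}, vol.~153, 2023.
\bibitem{loj} S. {\L}ojasiewicz, ``Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels,'' in \emph{Les \'Equations aux D\'eriv\'ees Partielles}. CNRS, Paris, 1963.
\bibitem{milnor} J. Milnor, ``Curvatures of left invariant metrics on Lie groups,'' \emph{Adv. Math.}, vol.~21, 1976.
\end{thebibliography}
\end{document}
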